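\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Order of the Eigenvalue in a Full Multigrid Method for the Gross--Pitaevskii Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The full multigrid method of Jia, Xie, Xie and Xu solves nonlinear eigenvalue problems with optimal accuracy in the energy norm. The known bound for its eigenvalue is only of first order in the mesh size $h$, whereas linear finite elements give second order. We determine the worst-case order for the Gross--Pitaevskii ground state with a square integrable potential, assuming a convex polytope and a sufficiently fine coarsest mesh. With V-cycles and enough Richardson smoothing steps, the eigenvalue error is $O(h^{3/2})$. On the standard triangulation of the square or cube, with the usual Jacobi damping, this exponent is sharp for a dense set of potentials, whatever fixed number of cycles is used. The loss is caused by the eigenvalue solve in the augmented coarse space. One additional sweep, from the finest level to the coarsest, restores the order $h^2$ for the eigenvalue and the $L^2$ error. It takes linear work and needs only the energy contraction condition of the original method.
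\end{abstract}

\section{Introduction}
Ground states of Bose--Einstein condensates and of many electronic structure models solve nonlinear eigenvalue problems, and the eigenvalue is often a quantity of interest. The basic example is the Gross--Pitaevskii equation
\begin{equation}\label{gpe}
-\Delta u+Wu+\zeta u^3=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \int_\Omega u^2=1,
\end{equation}
with $\zeta>0$. Linear finite elements of size $h$ approximate $u$ with energy error $O(h)$ and $\lambda$ with error $O(h^2)$ \cite{CCM}.

The multilevel correction technique \cite{LinXie} reduces an eigenvalue problem to linear boundary value problems on fine meshes and small eigenvalue problems. The latter are posed in a coarse space, of mesh size $H$, augmented by one vector. For nonlinear problems, Xie \cite{Xie} obtained second order eigenvalues provided each boundary value problem is solved with energy accuracy $O(h^2)$. A contractive solver guarantees this after $O(|\log h|)$ iterations. Jia, Xie, Xie and Xu \cite{JXXX} used a fixed number of multigrid iterations instead. They obtained optimal energy error with optimal work, but their eigenvalue bound is $O(Hh)$. The later Newton type method \cite{XXY} is analyzed with exact linear solves, and its final estimate is also of first order.

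For linear problems the eigenvalue error is quadratic in the energy error, so inexact solves cost nothing (see, e.g., \cite{DWXZ}). For (\ref{gpe}), however, the computed pair $(u_n,\lambda_n)$ satisfies
\begin{equation}\label{first}
\lambda-\lambda_n=2\zeta\int_\Omega u^3(u-u_n)+O(h^2),
\end{equation}
and the algebraic error enters linearly. This paper asks what order the eigenvalue of \cite{JXXX} really has. Let $\Omega$ be a convex polytope, $W\in L^2(\Omega)$ and $H$ small, and let $p$ be the number of corrections per level. The answer has three parts.
\begin{enumerate}
\item For $p=1$, an energy contraction of the linear solver, which is all that \cite{JXXX} assumes of it, guarantees no more than first order (Proposition \ref{one}).
\item For the V-cycle with enough Richardson smoothing steps, the error is $O(h^{3/2})$ (Theorem \ref{upper}). On the standard mesh of the square or cube, with Jacobi damping in $(d/4,1)$ and enough (at least $p$) smoothing steps, this is sharp for any fixed number of cycles. More generally, for $2\le q<\infty$, arbitrarily small $L^q$ perturbations of any potential limit the order to $2-1/q$ (Theorem \ref{lower}).
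\item One extra sweep through the levels in reverse order gives the order $h^2$ in linear work, for every solver of linear cost that satisfies the contraction condition (Theorems \ref{sweep} and \ref{work}).
\end{enumerate}

The closest negative result we know is that of Bornemann and Krause \cite{BK}: cascadic multigrid, which has no coarse grid correction, cannot be optimal in $L^2$ for linear elements. Here the cause is the opposite one. The last coarse correction reads the algebraic error on the faces of the coarse mesh and spreads it over the domain. This reflects the lack of $L^2$ stability of Galerkin projections (cf.\ \cite{BO}). The classical $L^2$ theory of nested iteration \cite{Hackbusch} needs an iteration that contracts in $L^2$, such as the W-cycle; see also \cite{Lp} for $L^p$ norms. Even that solver does not prevent the loss (Remark \ref{Wcycle}). A single functional can be improved by solving a dual problem \cite{GS}. The sweep below solves none, and it improves the whole $L^2$ error.

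The proofs use several classical tools: the perturbation argument of \cite{BRR}, Aubin--Nitsche duality, smoothing and approximation properties \cite{Hackbusch}, local Fourier analysis \cite{TOS}, and a gliding hump construction.

Section 2 collects the finite element estimates. Section 3 analyzes the full multigrid scheme and introduces the sweep. The examples that show sharpness are constructed in Section 4, and Section 5 contains some closing remarks.

\section{Finite element method for the ground state}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a convex polytope and let $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ for the $L^2$ inner product, $\|\cdot\|_s$ for the $H^s$ norm, and
\[
a(v,w)=(\nabla v,\nabla w),\qquad \|v\|_a=a(v,v)^{1/2},\qquad \langle v\rangle=\|v\|_0^{1/2}\|v\|_a^{1/2}.
\]
Distances in $V$ refer to $\|\cdot\|_a$. The H\"older and Sobolev inequalities give $\|v\|_{L^3}\le C\langle v\rangle$.

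Let $W\in L^2(\Omega)$, $\zeta>0$ and $f(v)=Wv+\zeta v^3$. The ground state of (\ref{gpe}) is unique up to sign, it can be taken positive in $\Omega$, and the form
\[
J(v,w)=a(v,w)+((W+3\zeta u^2-\lambda)v,w)
\]
is coercive on $V$. These facts are classical; see \cite[Section 1 and Lemma 1]{CCM}. Since $\Omega$ is convex and $d\le3$, we have $u\in H^2(\Omega)\subset C(\overline\Omega)$.

For a subspace $S\subset V$ put $\mathbf S=S\times\mathbb R$. On $\mathbf V$ we use the norms
\[
\|(v,\mu)\|=\|v\|_a+|\mu|,\quad |(v,\mu)|_0=\|v\|_0+|\mu|,\quad |(v,\mu)|_*=\|v\|_{L^3}+|\mu|.
\]
The pair $U=(u,\lambda)$ is a zero of the polynomial map $F:\mathbf V\to\mathbf V'$ defined by
\[
F(v,\mu)(w,\sigma)=a(v,w)+(f(v)-\mu v,w)-\tfrac{\sigma}{2}(\|v\|_0^2-1).
\]
The derivative $B=F'(U)$ is the symmetric form
\[
B((v,\mu),(w,\sigma))=J(v,w)-\mu(u,w)-\sigma(u,v).
\]
H\"older's inequality with exponents $2,3,6$ gives
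\begin{align}
|B((v,\mu),(w,\sigma))-a(v,w)|&\le C\|(v,\mu)\|\,|(w,\sigma)|_*,\label{low1}\\
|(\lambda u-f(u)-\mu v+f(v),w)|&\le C|U-(v,\mu)|_*\|w\|_a,\label{low2}
\end{align}
the latter for $(v,\mu)$ in a bounded set. By elliptic regularity, $\Psi=(\psi,\sigma)\in\mathbf V$ satisfies
\begin{equation}\label{reg}
\|\psi\|_2+|\sigma|\le C\sup_{\Phi\ne0}|B(\Phi,\Psi)|/|\Phi|_0 .
\end{equation}

Let $\mathcal T_0,\mathcal T_1,\dots$ be simplicial meshes obtained by regular refinement, uniformly shape regular and quasi-uniform, with sizes $h_k=2^{-k}H$. The linear finite element spaces are $V_H=V_0\subset V_1\subset\cdots\subset V$. We denote by $P_k$ the $a$-orthogonal projection onto $V_k$ and by $I_k$ the nodal interpolation. All integrals are evaluated exactly.

The constant $C$ is independent of $H$, of the levels and of all iteration counts, while $C_H$ may depend on $H$. The constants in $O(\cdot)$ may also depend on the parameters of the algorithms, but never on the levels. The ground state depends continuously on $W\in L^2$, by compactness and uniqueness. Hence the constants in the upper bounds of Sections 2 and 3 are uniform in a small $L^2$ neighbourhood of any given potential. We always assume $H\le H_0$, where $H_0$ will be decreased finitely many times.

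\begin{lemma}\label{fem}
There is $\varrho>0$ such that the following holds for every closed subspace $S$ with $V_H\subset S\subset V$. The form $B$ is uniformly inf-sup stable on $\mathbf S$, and so defines a Galerkin projection $Q_S$ onto $\mathbf S$. Exactly one $U_S\in\mathbf S$ satisfies $\|U-U_S\|\le\varrho$ and $F(U_S)=0$ on $\mathbf S$.

Let $\mathcal E=(e,\varepsilon)$ be either $(I-Q_S)(\psi,\sigma)$, or $U-U_S$, in which case we put $\psi=u$. If $V_k\subset S$, then
\begin{equation}\label{femest}
|\mathcal E|_0\le Ch_k\|e\|_a,\quad |\mathcal E|_*\le CH^{1/2}\|e\|_a,\quad \|e\|_a\le(1+CH^{1/2})\dist(\psi,S).
\end{equation}
\end{lemma}
\begin{proof}
Stability follows from the coercivity of $J$ and from $(u,P_0u)\ge1/2$. The remainder $\Phi\mapsto F(U+\Phi)-B(\Phi,\cdot)$ has Lipschitz constant $Cr$ on the ball of radius $r\le1$. The contraction principle therefore gives $U_S$, its local uniqueness, and $\|U-U_S\|\le C\dist(u,S)\le Ch_k$.

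In both cases $|B(\mathcal E,\Phi)|\le Ch_k\|\mathcal E\|\|\Phi\|$ for $\Phi\in\mathbf S$. Duality with (\ref{reg}) gives $|\mathcal E|_0\le Ch_k\|\mathcal E\|$. Thus $\|\mathcal E\|\le2\|e\|_a$, and the first two estimates follow. By (\ref{low1}) or (\ref{low2}), $|a(e,w)|\le CH^{1/2}\|e\|_a\|w\|_a$ for $w\in S$. Hence $\|e\|_a\le\dist(\psi,S)+CH^{1/2}\|e\|_a$, which is the third estimate.
\end{proof}

In particular, the Galerkin eigenvalue $\bar\lambda_k$ in $V_k$ satisfies
\begin{equation}\label{galerkin}
|\lambda-\bar\lambda_k|\le Ch_k^2 .
\end{equation}
Since $\|U-U_S\|\le CH\le\varrho/2$, two nearby potentials that give the same equations on $\mathbf S$ also give the same $U_S$.

\section{Full multigrid algorithm and the accuracy of its eigenvalue}
In this section we recall the method of \cite{JXXX}, linearize its correction step, and prove the upper bounds.

\subsection{The correction step and its linearization}
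\begin{algorithm}\label{step} Correction step on level $k$, with input $(v,\mu)\in\mathbf V_k$
\begin{enumerate}
\item Let $\widehat u\in V_k$ solve $a(\widehat u,w)=(\mu v-f(v),w)$ for all $w\in V_k$. Approximate it by $m$ iterations of a linear solver started at $v$, and call the result $\widetilde u$.
\item Return $U_S$ for $S=V_H+\operatorname{span}\{\widetilde u\}$.
\end{enumerate}
\end{algorithm}
\begin{algorithm}\label{fmg} Full multigrid method
\begin{enumerate}
\item Set $U_0=U_{V_H}$.
\item For $k=1,\dots,n$, obtain $U_k=(u_k,\lambda_k)$ from $U_{k-1}$ by $p$ correction steps on level $k$.
\end{enumerate}
\end{algorithm}

\textbf{Assumption A}: For every Poisson problem in $V_k$, with solution $\widehat u$, and every initial value $v$, the solver gives $\|\widehat u-\widetilde u\|_a\le\theta\|\widehat u-v\|_a$. Moreover,
\[
2\gamma^p<1,\qquad\text{where }\gamma=\theta+C_1H^{1/2}.
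\]

Here $C_1$ is the larger of the constants arising in the proofs of Lemma \ref{energy} and Theorem \ref{sweep}, and we take $C_1H_0^{1/2}<1/4$. This is the condition of \cite{JXXX}, with $H^{1/2}$ in place of $H$ because $W$ may be unbounded. The next lemma is the energy estimate of \cite{JXXX} in this setting.

\begin{lemma}\label{energy}
Under Assumption A, every input or output $(v,\mu)$ and every $\widetilde u$ on level $k$ satisfy $\|U-(v,\mu)\|+\|u-\widetilde u\|_a=O(h_k)$.
\end{lemma}
\begin{proof}
For an input $(v,\mu)$ put $e=u-v$ and $b=P_ku-\widehat u$. By (\ref{low2}) and (\ref{femest}),
\begin{equation}\label{b}
\|b\|_a\le C|U-(v,\mu)|_*\le CH^{1/2}\|e\|_a,\qquad \widehat u-v=P_ke-b.
\end{equation}
Thus $\|u-\widetilde u\|_a\le(\theta+CH^{1/2})\|e\|_a+Ch_k$. By (\ref{femest}) the new energy error is at most $\gamma\|e\|_a+Ch_k$. Induction and $2\gamma^p<1$ finish the proof.
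\end{proof}

Testing $F(U_n)$ with $(u_n,0)$ now gives $B(U-U_n,(u,0))=O(h_n^2)$. This is (\ref{first}), because $J(u,w)=2\zeta(u^3,w)$.

Put $Z=V_H+\operatorname{span}\{u\}$, and define
\[
\Pi w=(\Pi_1w,\Pi_2w)=(I-Q_Z)(w,0),\qquad w\in V.
\]
For $\Xi=(\chi+cu,\mu)\in\mathbf Z$ with $\chi\in V_H$, there is $g\in L^2$ such that
\begin{equation}\label{kink}
B((w,0),\Xi)=a(w,\chi)+(g,w)\quad\forall w\in V,\qquad \|\chi\|_a+\|g\|_0\le C_H\|\Xi\|.
\end{equation}
Here we used that $u\notin V_H$, since $V_H\cap H^2(\Omega)=\{0\}$.

\begin{lemma}\label{lin}
(a) Let $S=V_H+\operatorname{span}\{\widetilde u\}$ and $U^+\in\mathbf S$. Suppose that $\|u-\widetilde u\|_a+\|U-U^+\|\le\delta$ and that $|F(U^+)\Psi|\le\delta^2\|\Psi\|$ for $\Psi\in\mathbf S$. Then
\[
\|U-U^+-\Pi(u-\widetilde u)\|\le C_H\delta^2.
\]
(b) We have $\Pi_2w=a(w,\phi)$, where $\phi=\chi_H+(-\Delta)^{-1}g$ with $g\in L^2$ and $0\ne\chi_H\in V_H$.
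\end{lemma}
\begin{proof}
(a) The left side is at most $C\delta$, so we may assume $\delta\le\frac12\dist(u,V_H)$. Then the bijection $v_H+\alpha\widetilde u\mapsto v_H+\alpha u$ from $S$ to $Z$, and its inverse, move each element by at most $C_H\delta$ times its norm. The pair $U-U^+-(u-\widetilde u,0)$ lies in $\mathbf S$ and has norm at most $\delta$, so it is within $C_H\delta^2$ of $\mathbf Z$. Hence
\[
\|(I-Q_Z)(U-U^+)-\Pi(u-\widetilde u)\|\le C_H\delta^2.
\]
Taylor's formula gives $|B(U-U^+,\Psi)|\le C_H\delta^2\|\Psi\|$ on $\mathbf S$, and therefore on $\mathbf Z$. Thus $\|Q_Z(U-U^+)\|\le C_H\delta^2$.

(b) Let $\Xi=(\chi_H+cu,\mu)\in\mathbf Z$ solve $B((w,\sigma),\Xi)=-\sigma$ for all $(w,\sigma)\in\mathbf Z$. Then $\Pi_2w=B(Q_Z(w,0),\Xi)=B((w,0),\Xi)$, and (\ref{kink}) gives the form of $\phi$.

Suppose $\chi_H=0$. Then $c=1$ and $2\zeta u^3-\mu u$ is $L^2$-orthogonal to $Z$. So $g_0=u^3-\|u\|_{L^4}^4u\in V$ is orthogonal to $V_H$, which implies $\|g_0\|_0\le CH\|g_0\|_a$. But $g_0\ne0$, because $u$ is positive and not constant. This is a contradiction for small $H$.
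\end{proof}

\begin{proposition}\label{one}
Let $p=1$, $\theta>0$ and $2\gamma<1$. There is a solver satisfying Assumption A for which $\limsup_{n\to\infty} h_n^{-1}|\lambda-\lambda_n|>0$.
\end{proposition}
\begin{proof}
For large $n$ let $\widetilde u=\widehat u\pm\theta\|\widehat u-v\|_aP_n\phi/\|P_n\phi\|_a$, with the sign that gives the worse eigenvalue. By Lemma \ref{lin} the two eigenvalues differ by $2\theta\|\widehat u-v\|_a\|P_n\phi\|_a+O(h_n^2)$, and $P_n\phi\to\phi\ne0$.

Let $\delta_n=\dist(u,V_n)$. Then $ch_n\le\delta_n\le Ch_n$ for large $n$. Indeed, $h_n^{-1}$ times the $L^2$ distance of a function $g$ from the piecewise constants is at most $C\|\nabla g\|_0$. Its lower limit is at least $c\|\nabla g\|_0$ for smooth $g$, hence by density for $g=\nabla u$. It follows that $\delta_n\le\frac34\delta_{n-1}$ for infinitely many $n$. For these $n$, the error $e=u-u_{n-1}$ satisfies $\|P_ne\|_a^2=\|e\|_a^2-\delta_n^2\ge\frac7{16}\|e\|_a^2$. Then (\ref{b}) gives $\|\widehat u-v\|_a\ge\frac12\|e\|_a\ge ch_n$.
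\end{proof}

\subsection{Error estimate for the V-cycle}
On $V_k$ define the lumped inner product $(v,w)_{(k)}=\int_\Omega I_k(vw)$, and define $A_k$ by $(A_kv,w)_{(k)}=a(v,w)$. Fix $\tau>0$ such that the spectra of all $\tau h_k^2A_k$ lie below a number smaller than $2$. The V-cycle with $\nu$ pre- and post-smoothing steps has the error operator
\begin{equation}\label{V}
E_0=0,\quad E_k=K_k(I-P_{k-1}+E_{k-1}P_{k-1})K_k,\quad K_k=(I-\tau h_k^2A_k)^\nu.
\end{equation}
With this solver, $\widetilde u-\widehat u=E_k^m(v-\widehat u)$.

For $v\in V_k$ the function $v^2$ is convex on each element. Together with scaling, this gives
\begin{equation}\label{lump}
\|v\|_0\le\|v\|_{(k+1)}\le\|v\|_{(k)}\le\|v\|_0+Ch_k\|v\|_a\le C\|v\|_0.
\end{equation}
By the spectral theorem, $K_k$ does not increase $\|\cdot\|_{(k)}$ or $\|\cdot\|_a$, and
\begin{equation}\label{smooth}
\begin{split}
h_k\|K_kv\|_a&\le C\nu^{-1/2}\|v\|_{(k)},\\
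h_k^2\|A_kK_kv\|_{(k)}&\le C\nu^{-1/2}\min\{\|v\|_{(k)},h_k\|v\|_a\}.
\end{split}
\end{equation}

The function $\phi$ of Lemma \ref{lin} has kinks and is not in $H^2$. Norms adapted to such functions are
\[
\|y\|_Y=\sup_{0\ne w\in V}\frac{|a(y,w)|}{\langle w\rangle},\qquad \|w\|_X=\sup_{\|y\|_Y\le1}a(y,w).
\]
Let $Y$ consist of the $y\in V$ with $\|y\|_Y<\infty$. We have
\begin{equation}\label{XY}
\|y\|_a\le C\|y\|_Y,\quad \|(-\Delta)^{-1}g\|_Y\le C\|g\|_{L^{3/2}},\quad C^{-1}\|w\|_{L^3}\le\|w\|_X\le\langle w\rangle,
\end{equation}
where the lower bound for $\|w\|_X$ is dual to the second estimate. On an interior face, $\jump v$ denotes the sum of the two outward normal derivatives of $v$.

\begin{lemma}\label{cycle}
(a) We have $V_k\subset Y$, and $P_k$ and $K_kP_k$ are uniformly bounded on $Y$.

(b) There is $\nu_0$ such that, for $\nu\ge\nu_0$ and all $n$, the norms of $E_nP_n$ with respect to $\|\cdot\|_Y$, $\|\cdot\|_X$ and $\|\cdot\|_a$ are at most $C\nu^{-1/2}\le1/4$. In particular, Assumption A then holds for all $m,p\ge1$.
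\end{lemma}
\begin{proof}
(a) Let $g\in L^2$, $\psi=(-\Delta)^{-1}g$, and let $\Sigma$ be the union of the interior faces of $\mathcal T_k$. Then $(P_kw,g)=a(w,P_k\psi)=\int_\Sigma w\jump{P_k\psi}$. Since $\jump\psi=0$, the elementwise trace inequality gives
\[
\|\jump{P_k\psi}\|_{L^2(\Sigma)}\le Ch_k^{1/2}\|g\|_0,\qquad \|w\|_{L^2(\Sigma)}\le C(h_k^{-1/2}\|w\|_0+\langle w\rangle).
\]
Hence $\|P_kw\|_0\le C(\|w\|_0+h_k^{1/2}\langle w\rangle)$. If $\|w\|_0\ge h_k\|w\|_a$, this is at most $C\|w\|_0$. Otherwise it is at most $Ch_k^{1/2}\langle w\rangle$, and we use $\langle P_kw\rangle\le Ch_k^{-1/2}\|P_kw\|_0$. In both cases
\begin{equation}\label{Pk}
\langle P_kw\rangle\le C\langle w\rangle.
\end{equation}
For $v\in V_k$ we also have $\langle K_kv\rangle\le C\langle v\rangle$ and $\|v\|_a\le Ch_k^{-1/2}\langle v\rangle$. Part (a) follows by duality.

(b) Let $\|y\|_Y=1$. We estimate $a(E_nP_ny,w)$, and by (\ref{Pk}) we may take $0\ne w\in V_n$. Let $T_j=K_n\cdots K_{j+1}:V_j\to V$, with $T_n$ the inclusion. Put $y_j=T_j^*y$ and $w_j=T_j^*w$, where the adjoint refers to $a(\cdot,\cdot)$. Unrolling (\ref{V}) gives
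\[
a(E_nP_ny,w)=\sum_{j=1}^na(z_j,K_jw_j),\qquad z_j=(I-P_{j-1})K_jy_j.
\]
For $z\in V_j$, (\ref{lump}) gives $\|T_jz\|_0\le\|z\|_{(j)}$, and also $\|T_jz\|_a\le\|z\|_a\le Ch_j^{-1}\|z\|_{(j)}$. Therefore $\|A_jy_j\|_{(j)}\le Ch_j^{-1/2}$. Since $\|z_j\|_{(j)}\le Ch_j\|z_j\|_a$ and $\|z_j\|_a^2\le\|A_jy_j\|_{(j)}\|z_j\|_{(j)}$, we obtain $\|z_j\|_{(j)}\le Ch_j^{3/2}$. By (\ref{smooth}),
\begin{equation}\label{term}
|a(z_j,K_jw_j)|\le C\nu^{-1/2}\min\{h_j^{-1/2}\|w_j\|_{(j)},\ h_j^{1/2}\|w\|_a\}.
\end{equation}
Next, $w_{j-1}=P_{j-1}K_jw_j$. The bound $\|v-P_{j-1}v\|_0\le Ch_j\|v\|_a$, with (\ref{lump}) and (\ref{smooth}), yields
\begin{equation}\label{rec}
\|w_{j-1}\|_{(j-1)}\le\|w_j\|_{(j)}+C\min\{h_j\|w\|_a,\ \nu^{-1/2}\|w_j\|_{(j)}\}.
\end{equation}

Let $t=\|w\|_0/\|w\|_a$, so that $t\ge ch_n$. Let $l\ge1$ be the least index with $ch_l\le t$. The second bound in (\ref{term}) shows that the terms with $j\ge l$ sum to at most $C\nu^{-1/2}\langle w\rangle$. If $l>1$, then $h_l$ is comparable to $t$, and the first bound in (\ref{rec}) gives $\|w_l\|_{(l)}\le C\|w\|_0$. For large $\nu$ the second bound in (\ref{rec}) gives $\|w_j\|_{(j)}\le C(5/4)^{l-j}\|w\|_0$ for $j<l$. As $5/4<\sqrt2$, the terms with $j<l$ also sum to at most $C\nu^{-1/2}\langle w\rangle$.

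This proves the bound on $Y$. The bound for $\|\cdot\|_X$ follows from the symmetry of $E_nP_n$. Its energy norm equals its spectral radius on $V_n\subset Y$, so it obeys the same bound.
\end{proof}

\begin{theorem}\label{upper}
For $H\le H_0$ there is $\nu_H\ge\nu_0$ such that, for $\nu\ge\nu_H$ and all $m,p\ge1$, Algorithm \ref{fmg} with the V-cycle (\ref{V}) satisfies
\[
|\lambda-\lambda_n|+\|u-u_n\|_0=O(h_n^{3/2}).
\]
\end{theorem}
\begin{proof}
Write $|(v,\mu)|_X=\|v\|_X+|\mu|$. Let $x$ and $x^+$ be the errors in this norm before and after a correction step on level $k$. By (\ref{b}) and (\ref{XY}) we have $\|b\|_a\le Cx$, and
\[
u-\widetilde u=b+w,\qquad w=(u-P_ku)+E_k^mP_k(e-b).
\]
Lemma \ref{cycle} and (\ref{XY}) give $\|w\|_X\le Ch_k^{3/2}+C\nu^{-1/2}x$. Lemma \ref{fem} with $S=Z$ gives $|\Pi b|_X\le CH^{1/2}\|b\|_a$. The functionals (\ref{kink}) are bounded with respect to $\|\cdot\|_X$, because $V_H\subset Y$. Hence $|\Pi w|_X\le C_H\|w\|_X$. By Lemmas \ref{energy} and \ref{lin},
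\[
x^+\le(CH^{1/2}+C_H\nu^{-1/2})x+O(h_k^{3/2}).
\]
Choose $H_0$, and then $\nu_H$, so that the factor is at most $1/4<2^{-3/2}$. Induction gives $|U-U_n|_X=O(h_n^{3/2})$, and (\ref{XY}) completes the proof.
\end{proof}

\subsection{A descending sweep with second order accuracy}
We return to an arbitrary solver satisfying Assumption A. It may be nonlinear, as with conjugate gradient smoothing. The following algorithm solves one Newton equation approximately. It does not improve the order of the energy error, but it leaves that error mostly on the finest scales.

\begin{algorithm}\label{down} Descending sweep
\begin{enumerate}
\item Set $B_n=F'(U_n)$ and $D=0$. Below, $R=-F(U_n)-B_n(D,\cdot)$ always denotes the residual of the current $D$.
\item For $k=n,n-1,\dots,1$, repeat $p$ times:
\begin{itemize}
\item Apply the solver, started at $0$, to the problem $a(\widehat z,w)=R(w,0)$ for all $w\in V_k$. If $z$ is the result, add $(z,0)$ to $D$.
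\item Find $\Xi\in\mathbf V_H$ with $B_n(\Xi,\cdot)=R$ on $\mathbf V_H$, and add $\Xi$ to $D$.
\end{itemize}
\item Return $U_n^\sharp=(u_n^\sharp,\lambda_n^\sharp)=U_n+D$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{sweep}
Let $H\le H_0$ and let Assumption A hold. For all sufficiently large $n$, Algorithm \ref{down} is well defined and
\[
\|u-u_n^\sharp\|_a=O(h_n),\qquad |\lambda-\lambda_n^\sharp|+\|u-u_n^\sharp\|_0=O(h_n^2).
\]
\end{theorem}
\begin{proof}
Take $n$ so large that $\|U-U_n\|\le H$. Then $\|B_n-B\|\le CH$, so $B_n$ is uniformly stable on every $\mathbf V_k$. Let $Q_k$ be its Galerkin projection onto $\mathbf V_k$. The form $B_n$ is symmetric and satisfies (\ref{low1}). The proof of Lemma \ref{fem} therefore gives (\ref{femest}), with $k=0$, for $I-Q_0$.

The residual vanishes on $\mathbf V_H$ at the start and after each repetition. At those moments $R(w,\sigma)=R(w,0)$. Put $\|R\|_{V_k'}=\sup_{w\in V_k}R(w,0)/\|w\|_a$, which equals $\|\widehat z\|_a$. Let $R^+$ be the residual after the next repetition. For $w\in V_k$ and $\mathcal E=(e,\varepsilon)=(I-Q_0)(w,0)$,
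\begin{align*}
R^+(w,0)=R^+(\mathcal E)&=a(\widehat z,e)-B_n((z,0),\mathcal E)\\
&\le a(\widehat z-z,e)+C\|z\|_a|\mathcal E|_*\le\gamma\|\widehat z\|_a\|w\|_a.
\end{align*}
Let $R_k$ be the residual on leaving level $k$. The initial residual $R_{n+1}=-F(U_n)$ has norm $O(h_n)$ on all of $\mathbf V$. Thus
\begin{equation}\label{Rk}
\|R_k\|_{V_k'}\le\gamma^{p(n+1-k)}O(h_n).
\end{equation}
Each repetition changes $D$ by at most $C\|\widehat z\|_a$. Summing a geometric series gives $\|D\|=O(h_n)$, which proves the energy estimate.

All corrections made after level $k$ lie in $\mathbf V_{k-1}$. Hence $R_1-R_k$ vanishes on the range of $Q_k-Q_{k-1}$. This also holds for $k=n+1$ if we read $Q_{n+1}$ as $I$. For $\Psi=(\psi,\sigma)$ with $\psi\in H^2\cap V$ we have $\|(Q_k-Q_{k-1})\Psi\|\le Ch_{k-1}\|\psi\|_2$. Since $R_1(Q_0\Psi)=0$, (\ref{Rk}) gives
\[
|R_1(\Psi)|=\Big|\sum_{k=1}^{n+1}R_k((Q_k-Q_{k-1})\Psi)\Big|\le O(h_n^2)\|\psi\|_2\sum_{k=1}^{n+1}(2\gamma^p)^{n+1-k}.
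\]
The last sum is bounded. Taylor's formula and $\|B_n-B\|=O(h_n)$ give
\[
B(U-U_n^\sharp,\Psi)=R_1(\Psi)+O(h_n^2)\|\Psi\|.
\]
Duality with (\ref{reg}) now yields $|U-U_n^\sharp|_0=O(h_n^2)$.
\end{proof}

\subsection{Computational work of the sweep}
\begin{theorem}\label{work}
Let $N_k=\dim V_k$. Suppose that a call of the solver on level $k$ costs $O(N_k)$, an element integral costs $O(1)$, and a linear solve in $\mathbf V_H$ costs $O(M_H)$. Then Algorithm \ref{down} costs $O(N_n+M_H\log N_n)$.
\end{theorem}
\begin{proof}
The residual and the sparse bordered matrix of $B_n$ on $\mathbf V_n$ are assembled once, with work $O(N_n)$. On leaving level $k$ both are restricted to $\mathbf V_{k-1}$, since their values on finer spaces are not needed again. Thus level $k$ costs $O(N_k+M_H)$. The corrections are stored by level and added at the end by successive prolongation. Finally, $\sum_kN_k=O(N_n)$.
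\end{proof}

\section{Examples with reduced order}
In this section $\Omega=(0,1)^d$ and $1/H$ is an integer. The mesh $\mathcal T_k$ is the standard triangulation cut out by the hyperplanes $x_i\in h_k\mathbb Z$ and $x_i-x_j\in h_k\mathbb Z$. Then $A_k$ is the $(2d+1)$-point difference Laplacian, and the smoother is the Jacobi iteration with damping $2d\tau$. We assume
\begin{equation}\label{tau}
\frac18<\tau<\frac1{2d}.
\end{equation}
This includes the customary dampings $4/5$ for $d=2$ and $6/7$ for $d=3$. We write $h=h_n$. Constants may now depend on all fixed data, but not on $n$.

\subsection{Action of the V-cycle on a kink}
The gradient of the function $\chi_H$ in Lemma \ref{lin} jumps across some diagonal hyperplane. Otherwise $\chi_H$ would be affine on every coarse cube, its mixed differences would vanish, and the boundary condition would force $\chi_H=0$. After relabelling the coordinates, this hyperplane is $x_1-x_2=b_0$ with $b_0\in H\mathbb Z$. For $v\in V_n$ and $i\in\mathbb Z$ put
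\[
\Gamma_i=\{x_1-x_2=b_0+ih\},\qquad r_i(v)=\int_{\Gamma_i}\eta\jump v,
\]
where $\eta\in C_c^\infty(\Omega)$ is fixed so that $r_0(\chi_H)=1$.

We say that a sequence $v_n\in V_n$ has the \emph{symbol} $\widehat v(\xi)=\sum_i\alpha_ie^{-\mathrm ii\xi}$ if $r_i(v_n)\to\alpha_i$ for every $i$ and $(\alpha_i)\in\ell^2$. Only finitely many sequences will occur, and we pass to common subsequences without comment. Let
\[
s(\xi)=(1-8\tau\sin^2(\xi/2))^\nu.
\]

\begin{lemma}\label{symbol}
Every sequence $v_n\in V_n$ that is bounded in $Y$ has a symbol $\widehat v$ along a subsequence. Moreover:
\begin{enumerate}
\item[(a)] $K_nv_n$ has the symbol $s(\xi)\widehat v(\xi)$.
\item[(b)] If $v_n\in V_{n-1}$, then $K_{n-1}v_n$ has the symbol $s(2\xi)\widehat v(\xi)$.
\item[(c)] $P_{n-1}v_n$ has the symbol $\cos^2(\xi/2)\widehat v(\xi)+\sin^2(\xi/2)\widehat v(\xi+\pi)$.
\item[(d)] Let $\psi=\chi+(-\Delta)^{-1}g$, where $\chi\in V_H$ and $g\in L^{3/2}$ may depend on $n$ but are bounded. Then $P_n\psi$ is bounded in $Y$ and has the constant symbol $\lim r_0(\chi)$.
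\end{enumerate}
\end{lemma}
\begin{proof}
Let $k\in\{n-1,n\}$ and let $\Gamma$ be a hyperplane of $\mathcal T_k$ parallel to $\Gamma_0$. Let $\Lambda$ be the piecewise affine function of $x_1-x_2$ that equals $1$ on $\Gamma$ and $0$ on the other such hyperplanes. We claim that
\begin{equation}\label{jump}
\int_\Gamma\eta\jump{P_kv}=a(v,\eta\Lambda)+O(h^{1/2})\|v\|_a\qquad\forall v\in V.
\end{equation}
Since $\|\eta\Lambda-I_k(\eta\Lambda)\|_a=O(h^{1/2})$, it suffices to treat $v\in V_k$.

The lattice translates of a nodal basis function parallel to $\Gamma$ sum to a translate of $\Lambda$. So the integral of any $w\in V_k$ over $\{x_1-x_2=t\}$ is piecewise affine in $t$, with breakpoints in $h_k\mathbb Z$. It follows that $\int_\Gamma\jump w=a(w,\Lambda)$. Take $w=I_k(\eta v)$. On each element $T$,
\[
\|\nabla(\eta v-w)\|_{L^\infty(T)}\le Ch\|v\|_{W^{1,\infty}(T)}.
\]
Summing over the strip of width $O(h)$ around $\Gamma$, we can replace $w$ by $\eta v$ on both sides, with error $O(h^{1/2})\|v\|_a$. Finally $\jump{\eta v}=\eta\jump v$ and
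\[
a(v,\eta\Lambda)-a(\eta v,\Lambda)=\int_\Omega\Lambda(2\nabla\eta\cdot\nabla v+v\Delta\eta)=O(h^{1/2})\|v\|_a.
\]
This proves (\ref{jump}).

Let $\Lambda_i$ be the function $\Lambda$ for $\Gamma_i$ on level $n$. For finitely many numbers $c_i$ we have $\langle\eta\sum c_i\Lambda_i\rangle\le C\|c\|_{\ell^2}$. By (\ref{jump}) and a diagonal argument, the limits $\alpha_i$ exist along a subsequence and belong to $\ell^2$.

Near the support of $\eta$, one smoothing step maps $v$ to
\[
(1-2d\tau)v+\tau\sum_{j=1}^d\big(v(\cdot+he_j)+v(\cdot-he_j)\big).
\]
Shifting $\eta$ by $h$ changes $r_i(v)$ by $O(h^{1/2})\|v\|_a$. In the limit, the step therefore maps $\alpha_i$ to $(1-4\tau)\alpha_i+2\tau(\alpha_{i-1}+\alpha_{i+1})$. This gives (a). Since $r_i$ vanishes on $V_{n-1}$ for odd $i$, the same argument on level $n-1$ gives (b).

On level $n-1$ the function $\Lambda$ for $\Gamma_{2i}$ is $\Lambda_{2i}+\frac12(\Lambda_{2i-1}+\Lambda_{2i+1})$, so (\ref{jump}) gives (c). In (d), boundedness follows from (\ref{XY}) and Lemma \ref{cycle}. By (\ref{jump}),
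\[
r_i(P_n\psi)=r_i(\chi)+(g,\eta\Lambda_i)+o(1).
\]
Here $(g,\eta\Lambda_i)=O(h^{1/3})$, and $r_i(\chi)=0$ for fixed $i\ne0$ and large $n$.
\end{proof}

The next lemma shows that no fixed number of cycles removes the finest scale part of the error at a kink. The idea is to look at a frequency annihilated by $K_{n-1}$. There the coarser levels have no influence.

\begin{lemma}\label{odd}
There is $\nu_1\ge\nu_0$, depending only on $d$ and $\tau$, with the following property. Let $\nu\ge\max\{\nu_1,p\}$, let $\psi_1=\phi$, and let $\psi_2,\dots,\psi_p$ be as in Lemma \ref{symbol}(d). Put
\begin{equation}\label{yn}
y_n=\sum_{j=1}^p\big(I-E_n^{m(p+1-j)}\big)P_n\psi_j.
\end{equation}
Then $\limsup_{n\to\infty}|r_i(y_n)|>0$ for some odd $i$.
\end{lemma}
\begin{proof}
By (\ref{V}),
\[
E_n=K_n(I-P_{n-1})K_n+K_nK_{n-1}C_n,
\]
where $C_n=(I-P_{n-2}+E_{n-2}P_{n-2})K_{n-1}P_{n-1}K_n$. This operator maps $V_n$ to $V_{n-1}$ and is uniformly bounded in $Y$ by Lemma \ref{cycle}. Write $z=\sin^2(\xi/2)$, $s_+=s(\xi)$ and $s_-=s(\xi+\pi)$. Below, $\rho$ denotes various $L^2$ functions. By Lemma \ref{symbol}, $E_n$ turns a symbol $\widehat v$ into $\mathcal M\widehat v+s(2\xi)\rho$, where
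\[
\mathcal M\widehat v(\xi)=zs_+\big(s_+\widehat v(\xi)-s_-\widehat v(\xi+\pi)\big).
\]
The operator $\mathcal M$ commutes with multiplication by $\pi$-periodic functions. Direct calculation gives
\[
(\mathcal M^l1)(\xi)-(\mathcal M^l1)(\xi+\pi)=\kappa\,\vartheta^{l-1},\qquad l\ge1,
\]
with
\[
\kappa=(s_+-s_-)(zs_++(1-z)s_-),\qquad \vartheta=zs_+^2+(1-z)s_-^2.
\]
Let $c_j$ be the constant symbol of $P_n\psi_j$, so that $c_1=1$. If the lemma fails, the symbol of $y_n$ is $\pi$-periodic, and hence
\begin{equation}\label{contra}
\kappa\,\vartheta^{m-1}\sum_{j=1}^pc_j\vartheta^{m(p-j)}=s(2\xi)\rho(\xi)\qquad\text{with }\rho\in L^2.
\end{equation}

By (\ref{tau}) there is $\xi_*\in(0,\pi/2)$ with $8\tau\sin^2\xi_*=1$. There $s(2\xi)$ has a zero of order $\nu$. Write $s_\pm=t_\pm^\nu$, with $t_+=1-8\tau z$ and $t_-=1-8\tau(1-z)$. At $\xi_*$ we have $z<1/2$ and $32\tau z(1-z)=1$. Therefore
\[
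t_+>t_-,\qquad t_++t_-=2-8\tau>0,\qquad zt_++(1-z)t_-=\tfrac12.
\]
So $r=t_-/t_+$ satisfies $|r|<1$ and $z+(1-z)r^\nu\ge z+(1-z)\min\{r,0\}>0$. It follows that $\kappa(\xi_*)>0$ and $\vartheta(\xi_*)>0$. Moreover, at $\xi_*$,
\[
d\vartheta/dz=-16\tau\nu z\,t_+^{2\nu-1}(1+o(1))\qquad\text{as }\nu\to\infty.
\]
Thus $\vartheta'(\xi_*)\ne0$ for $\nu\ge\nu_1$.

The sum in (\ref{contra}) is a monic polynomial of degree $p-1$ in $\vartheta^m$. So the left side of (\ref{contra}) is analytic and vanishes at $\xi_*$ to order at most $p-1<\nu$. Then $\rho$ has a pole at $\xi_*$, which contradicts $\rho\in L^2$.
\end{proof}

\subsection{Construction of the potential}
\begin{theorem}\label{lower}
Consider the meshes of this section and the V-cycle (\ref{V}) with (\ref{tau}). Let $W_0\in L^2(\Omega)$, $\zeta>0$, $H\le H_0$, $m,p\ge1$ and $\nu\ge\max\{\nu_1,p\}$. Let $2\le q<\infty$, $\delta>0$, and let $\epsilon_n>0$ tend to zero. Then there is $W$ with $\|W-W_0\|_{L^q}<\delta$ for which Algorithm \ref{fmg} satisfies
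\[
\limsup_{n\to\infty}\frac{|\lambda-\lambda_n|}{\epsilon_nh_n^{2-1/q}}=\infty .
\]
In particular, the exponent $3/2$ in Theorem \ref{upper} cannot be increased.
\end{theorem}
\begin{proof}
We may take $\delta$ so small that all potentials below lie in a neighbourhood of $W_0$ where the upper bounds of Sections 2 and 3 are uniform. In Steps 1--3, $W$ is a fixed potential in this neighbourhood, and $U,F,B,\Pi,\phi,\eta$ belong to it.

\emph{Step 1: adjoint states.} Let $L=(I-E_n^m)P_n$ and $\phi_1=\phi$. For $j=1,\dots,p$ define $\phi_{j+1}\in V$ by
\begin{equation}\label{adj}
a(w,\phi_{j+1})=a(\Pi_1w,\phi_j)-B(\Pi w,(L\phi_j,0))\qquad\forall w\in V.
\end{equation}
These functions are bounded in $V$ uniformly in $n$. Insert $\Pi w=(w,0)-Q_Z(w,0)$. The part $(w,0)$ contributes
\[
a(w,\phi_j-L\phi_j)-((W+3\zeta u^2-\lambda)L\phi_j,w),
\]
and $(W+3\zeta u^2-\lambda)L\phi_j$ is bounded in $L^{3/2}$. The other part is a bounded functional of $Q_Z(w,0)$. It therefore equals $B((w,0),\Xi)$ for a bounded $\Xi\in\mathbf Z$. By (\ref{kink}),
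\[
\phi_{j+1}=\phi_j-L\phi_j+\psi_{j+1},
\]
with $\psi_{j+1}$ as in Lemma \ref{symbol}(d). Hence $P_n\phi_{j+1}=E_n^mP_n\phi_j+P_n\psi_{j+1}$, and $\sum_{j=1}^pL\phi_j$ is the function $y_n$ of (\ref{yn}). Fix an odd $i$ given by Lemma \ref{odd}.

\emph{Step 2: a perturbation invisible below level $n$.} By Lemma \ref{energy} and the inverse inequality, $\|I_{n-1}u-u_{n-1}\|_{L^\infty}=O(h^{1/2})$. So $u_{n-1}\ge c>0$ on the support of $\eta$ for large $n$. Let $G_n$ be the discontinuous piecewise quadratic function on $\mathcal T_n$ such that
\[
(G_n,g)=\int_{\Gamma_i}\frac{\eta}{u_{n-1}}\jump g
\]
for all discontinuous piecewise quadratic $g$. It is supported in a strip of width $O(h)$, and $|G_n|\le Ch^{-2}$ by scaling. Thus $\|G_n\|_{L^q}\le Ch^{-2+1/q}$.

For $v,w\in V_n$ we have $\jump{vw}=v\jump w+w\jump v$. Functions in $V_{n-1}$ have no jump on $\Gamma_i$, since $i$ is odd. The trace and inverse inequalities give
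\begin{align}
(G_nu_{n-1},w)&=r_i(w),\label{G1}\\
|(G_nv,w)|&\le Ch^{-1/2}\big(\|v\|_a\dist(w,V_{n-1})+\|w\|_a\dist(v,V_{n-1})\big).\label{G2}
\end{align}
For a small fixed $\beta\in(0,1]$ put
\[
W'=W+tG_n,\qquad t=\beta h^{2-1/q}\le h^{3/2}.
\]
Then $\|W'-W\|_{L^q}\le C\beta$. By (\ref{G2}), $W$ and $W'$ give the same equations on $V_{n-1}$. In particular, they give the same $U_{n-1}$ and the same $\bar\lambda_{n-1}$.

\emph{Step 3: its effect on level $n$.} In this step, primes refer to the run with $W'$. Both ground states are within $O(h)$ of $U_{n-1}$. By Lemma \ref{energy}, the level $n$ iterates of both runs are within $O(h)$ of $U$, and all $\widetilde u,\widetilde u'$ are within $O(h)$ of $u$. Let $d_\ell=\widetilde u'-\widetilde u$ in the $\ell$th correction step, and let $d_0=0$.

Every $w\in V_H+\operatorname{span}\{\widetilde u'\}$ has $\dist(w,V_{n-1})=O(h)\|w\|_a$, because $\dist(\widetilde u',V_H)$ is bounded below. By (\ref{G2}), the primed iterate therefore solves the unprimed equations on this space with residual $O(th^{1/2})=O(h^2)$. So Lemma \ref{lin}(a), for the potential $W$, applies to both runs. The difference of their $\ell$th iterates is thus
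\begin{equation}\label{diff}
\Pi d_\ell+O(h^2).
\end{equation}

A step with input $(v,\mu)$ has $\widetilde u=v+L(\widehat u-v)$. This means
\[
a(\widetilde u,y)=a(v,y)-F(v,\mu)(Ly,0)\qquad\forall y\in V.
\]
The primed run has the additional term $-t(G_nv',Ly)$. Writing $v'=u_{n-1}+(v'-u_{n-1})$ and using (\ref{G1}) and (\ref{G2}), we see that this term is $-t\,r_i(Ly)+O(h^2)\|y\|_a$. Subtract the two identities, linearize $F$ at $U$, and take $y=\phi_j$. Then (\ref{diff}) and (\ref{adj}) give
\[
a(d_\ell,\phi_j)=a(d_{\ell-1},\phi_{j+1})-t\,r_i(L\phi_j)+O(h^2).
\]
Summing over $\ell+j=p+1$ and using Lemma \ref{lin}(b), we obtain
\[
\lambda_n'-\lambda_n=a(d_p,\phi)+O(h^2)=-t\,r_i(y_n)+O(h^2).
\]
Since $q<\infty$, there is $c>0$ such that
\begin{equation}\label{gain}
|\lambda_n'-\lambda_n|\ge ch_n^{2-1/q}\qquad\text{for infinitely many }n.
\end{equation}

\emph{Step 4: gliding hump.} Start with $W_0$ and $n_0=0$. Given $W_{j-1}$ and $n_{j-1}$, apply Steps 1--3 to $W=W_{j-1}$, with $\beta$ so small that $\|W'-W\|_{L^q}\le2^{-j-1}\delta$. Put $\omega_n=\max\{\epsilon_nh_n^{2-1/q},h_n^2\}$, so that $\omega_n=o(h_n^{2-1/q})$. By (\ref{gain}) there is $n_j>n_{j-1}$ with $|\lambda_{n_j}'-\lambda_{n_j}|\ge2j\omega_{n_j}$. The two potentials share $\bar\lambda_{n_j-1}$, so one of them satisfies
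\begin{equation}\label{hump}
|\lambda_{n_j}-\bar\lambda_{n_j-1}|\ge j\omega_{n_j}.
\end{equation}
Call it $W_j$.

The sequence $W_j$ converges to a potential $W$ with $\|W-W_0\|_{L^q}<\delta$. Perturbations made after stage $j$ do not change the equations on $V_{n_j}$. Hence (\ref{hump}) holds for $W$ and every $j$. By (\ref{galerkin}), $|\lambda-\lambda_{n_j}|\ge(j-C)\omega_{n_j}$, and the theorem follows.
\end{proof}

\begin{remark}
By (\ref{first}), the same lower bound holds for $\|u-u_n\|_0$. For the same potential, both the Galerkin eigenvalue and the output of Algorithm \ref{down} have error $O(h_n^2)$.
\end{remark}

\begin{remark}\label{Wcycle}
Theorems \ref{upper} and \ref{lower} also hold for the W-cycle. For large $\nu$ its error operator has $L^2$ norm $O(1/\nu)$ \cite[Chapter 7]{Hackbusch}, and hence energy norm $O(1/\nu)$ by symmetry. With (\ref{Pk}), this gives Lemma \ref{cycle}(b). The only other property used, besides symmetry, is that $E_{n-1}$ has $K_{n-1}$ as a left factor, and $E_{n-1}^2$ has it too.
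\end{remark}

\section{Concluding remarks}
For a nonlinear eigenvalue problem, optimal energy accuracy of the full multigrid method does not imply optimal accuracy of the eigenvalue. For the Gross--Pitaevskii equation with $L^2$ potentials, and the meshes and cycles of Section 4 with enough smoothing, the worst-case order is exactly $3/2$. The descending sweep recovers second order on general convex polytopes, with the same solver and the same contraction condition.

The lower bound uses perturbations that are small in $L^q$ for finite $q$, but not in $L^\infty$. It does not decide whether the unmodified method with V-cycles is of second order for smooth potentials, and it does not cover conjugate gradient smoothing. It therefore does not conflict with the experiments in \cite{JXXX}. Theorem \ref{sweep} guarantees second order after the sweep in those cases as well, whenever Assumption A holds.

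\end{document}
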